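# A Short Proof of the Ballseptron Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalev-Shwartz and Singer showed that their Ballseptron algorithm obeys the mistake bound of the Perceptron when its radius is less than $\sqrt2-1$ times the target margin. We give a short proof of this theorem, in which Pythagoras' theorem and the inequality of arithmetic and geometric means replace the analysis of a function of two variables. The proof covers every radius up to half the margin, and it yields their other bounds for binary classification in a stronger form. An example shows that the constant $1/2$ is optimal.

## 1 Introduction

The Perceptron [9] learns a linear classifier by adding to its weight vector each misclassified instance, multiplied by its label. It ignores correctly classified instances, however close they lie to the decision boundary. The Ballseptron of Shalev-Shwartz and Singer [10] also learns from instances within distance $r$ of the boundary. The main theorem of [10] says that for small $r$ these extra updates leave the Perceptron's mistake bound intact. Our aim is to prove this with little more effort than the Perceptron itself requires.

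We work in the online model. Examples $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)\in\mathbb R^n\times\{-1,+1\}$ with $\|\mathbf x_t\|\le R$ arrive one at a time, and the learner predicts each label before seeing it. Its number of mistakes, $\varepsilon$, is compared with the hinge losses of a unit vector $\mathbf u$ at a target margin $\gamma>0$. We write

$$
\ell_t=\max\{0,\ \gamma-y_t\,\mathbf u\cdot\mathbf x_t\},\qquad
D_1=\sum_{t=1}^T\ell_t,\qquad
D_2=\Big(\sum_{t=1}^T\ell_t^2\Big)^{1/2}. \tag{1}
$$

When all the losses vanish, the Perceptron satisfies $\varepsilon\le(R/\gamma)^2$, by the theorem of Block [3] and Novikoff [7]. For arbitrary sequences, Freund and Schapire [5] proved

$$
\varepsilon\le\left(\frac{R+D_2}{\gamma}\right)^2. \tag{2}
$$

Theorem 1 of [10] extends Eq. (2) to the Ballseptron, provided that $\gamma\le R$ and $0\le r<(\sqrt2-1)\gamma$.

The proof in [10] first bounds the inner product of $\mathbf u$ with the final weight vector from both sides. If $\tilde\varepsilon$ denotes the number of extra updates, the outcome is

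$$
\gamma\varepsilon+(\gamma-r)\tilde\varepsilon-\sqrt{\varepsilon R^2+\tilde\varepsilon(R^2+r^2)}-D_2\sqrt{\varepsilon+\tilde\varepsilon}\ \le\ 0. \tag{3}
$$

The main work is then to eliminate $\tilde\varepsilon$. This takes a division into three cases, an estimate of the finite differences of the left-hand side, an induction on $\tilde\varepsilon$, and the solution of a quadratic inequality. Orabona found an error in the printed induction, and an erratum [11] explains how to repair it. The repaired argument is the only earlier proof we know that covers $r>0$.

We keep the two-sided scheme of Block and Novikoff. We also keep the lower estimate of [10] and its use of the Cauchy–Schwarz inequality on the losses. What we add is two observations. First, after $N=\varepsilon+\tilde\varepsilon$ updates the weight vector has norm at most $R\sqrt N$, so the term $r^2$ in Eq. (3) is unnecessary. Second, for $r\le\gamma/2$ the linear terms of Eq. (3) add up to at least $\gamma\sqrt{\varepsilon N}$. Every term then carries the factor $\sqrt N$, and cancelling it leaves Eq. (2).

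Several other works are related. Short proofs of hinge-loss bounds for the Perceptron, which is the case $r=0$, appear in [1, 6]. Orabona, Crammer and Cesa-Bianchi [8] show that updates on correctly classified examples, with tuned step sizes, can improve on the Perceptron's bound. Bshouty and Haddad-Zaknoon [4] prove the bound $(R/\gamma)^2$ on separable data for an algorithm with an adaptive step size and margin threshold. They credit each extra update with a weight resembling the factor $1-2r/\gamma$ in our Corollary 1. Both [4] and [8] concern update rules other than the Ballseptron's. Bhattacharjee, Jha and Chaudhuri [2] study a close relative of the Ballseptron on separable data, and bound its total number of updates in terms of the margin that remains after the instances are perturbed.

Sec. 2 recalls the algorithm. Sec. 3 contains the proof, followed by its refinements. Sec. 4, on which the proof does not depend, shows that the range of radii cannot be enlarged, and Sec. 5 concludes.

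## 2 The Ballseptron algorithm

The algorithm of [10] has one parameter, a radius $r\ge0$. It starts from $\mathbf w_1=\mathbf 0$ and predicts $\operatorname{sign}(\mathbf w_t\cdot\mathbf x_t)$ on round $t$. When $\mathbf w_t\ne\mathbf 0$, let $\mathbf v_t=\mathbf w_t/\|\mathbf w_t\|$. The next weight vector is

$$
\mathbf w_{t+1}=
\begin{cases}
\mathbf w_t+y_t\mathbf x_t & \text{if } y_t\,\mathbf w_t\cdot\mathbf x_t\le0 \quad\text{(a mistake)},\\[2pt]
\mathbf w_t+y_t\mathbf x_t-r\,\mathbf v_t & \text{if } 0<y_t\,\mathbf v_t\cdot\mathbf x_t\le r\quad\text{(a margin error)},\\[2pt]
\mathbf w_t & \text{otherwise.}
\end{cases} \tag{4}
$$

The second line is a Perceptron step on $\mathbf x_t-y_tr\mathbf v_t$, the worst classified point in the ball of radius $r$ around $\mathbf x_t$.

We call a round an *update* if it is a mistake or a margin error. Let $U$ be the set of updates, $\varepsilon$ the number of mistakes, $\tilde\varepsilon$ the number of margin errors, and $N=|U|=\varepsilon+\tilde\varepsilon$. As in [10], a tie $\mathbf w_t\cdot\mathbf x_t=0$ counts as a mistake, so our upper bounds hold however ties are broken.

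## 3 Analysis

Since $\sqrt2-1<1/2$, the following statement contains Theorem 1 of [10].

**Theorem 1.** *Consider any sequence of examples with $\|\mathbf x_t\|\le R$ for all $t$, any unit vector $\mathbf u$, and any $0<\gamma\le R$, and define $D_2$ by Eq. (1). The Ballseptron with radius $0\le r\le\gamma/2$ satisfies*

$$
\varepsilon\le\left(\frac{R+D_2}{\gamma}\right)^2 .
$$

*Proof.* We first show by induction that after $k$ updates the weight vector has squared norm at most $kR^2$. This is clear for $k=0$. Let round $t$ be update number $k+1$. If it is a mistake, then

$$
\|\mathbf w_{t+1}\|^2=\|\mathbf w_t\|^2+2y_t\,\mathbf w_t\cdot\mathbf x_t+\|\mathbf x_t\|^2\le kR^2+R^2 .
$$

If it is a margin error, then $\mathbf w_t\neq\mathbf 0$, so $k\ge1$ and $r\le R\sqrt k$. The coordinate of $\mathbf w_{t+1}$ along $\mathbf v_t$ is $\|\mathbf w_t\|+y_t\,\mathbf v_t\cdot\mathbf x_t-r$. This lies between $-r$ and $\|\mathbf w_t\|$, so its absolute value is at most $R\sqrt k$. The component of $\mathbf w_{t+1}$ orthogonal to $\mathbf v_t$ equals that of $y_t\mathbf x_t$, so its norm is at most $R$. By Pythagoras' theorem, $\|\mathbf w_{t+1}\|^2\le kR^2+R^2$ again.

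Next, by Eq. (4), a mistake adds at least $\gamma-\ell_t$ to $\mathbf u\cdot\mathbf w_t$. A margin error adds at least $\gamma-\ell_t-r$, because $\mathbf u\cdot\mathbf v_t\le1$. Summing over the updates and using $\|\mathbf w_{T+1}\|\le R\sqrt N$ gives

$$
\gamma N-r\tilde\varepsilon\ \le\ \mathbf u\cdot\mathbf w_{T+1}+\sum_{t\in U}\ell_t\ \le\ R\sqrt N+\sum_{t\in U}\ell_t . \tag{5}
$$

The last sum is at most $D_2\sqrt N$ by Cauchy–Schwarz. The AM–GM inequality and the assumption $r\le\gamma/2$ now yield

$$
\gamma\sqrt{\varepsilon N}\ \le\ \gamma\,\frac{\varepsilon+N}{2}\ =\ \gamma N-\frac\gamma2\,\tilde\varepsilon\ \le\ \gamma N-r\tilde\varepsilon\ \le\ (R+D_2)\sqrt N .
$$

If $N=0$ there is nothing to prove. Otherwise, divide by $\gamma\sqrt N$ and square. $\square$

The norm estimate does not follow from the usual one-step inequality $\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t\|^2+R^2$, which is false for the Ballseptron. For instance, take $R=1$, $r>0$, $\mathbf w_t=(\delta,0)$ and $y_t\mathbf x_t=(\delta,\sqrt{1-\delta^2})$. As $\delta\downarrow0$, the increase in squared norm tends to $R^2+r^2$, the amount charged to every margin error in Eq. (3). However, an increase above $R^2$ can occur only when $\|\mathbf w_t\|<r$, and then the induction hypothesis has room to absorb it.

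The same proof shows that margin errors lower the bound when $r<\gamma/2$. Put

$$
E=\varepsilon+\Big(1-\frac{2r}{\gamma}\Big)\tilde\varepsilon .
$$

Then $0\le E\le N$ and $\gamma N-r\tilde\varepsilon=\gamma(E+N)/2\ge\gamma\sqrt{EN}$. For $N>0$, Eq. (5) therefore gives

$$
\gamma\sqrt E\ \le\ R+\frac1{\sqrt N}\sum_{t\in U}\ell_t . \tag{6}
$$

The right-hand side is at most $R+D_2$, which proves the following.

**Corollary 1.** *In the setting of Thm. 1,*

$$
\varepsilon\le\left(\frac{R+D_2}{\gamma}\right)^2-\Big(1-\frac{2r}{\gamma}\Big)\tilde\varepsilon .
$$

Corollary 1 of [10] has the coefficient $\beta=\frac12-\frac r\gamma-\frac12\big(\frac r\gamma\big)^2$ in place of $1-2r/\gamma$. Ours equals $2\beta+(r/\gamma)^2$, so the saving per margin error is at least doubled.

Eq. (6) also gives a bound in terms of $D_1$, which contains both Theorem 2 and Eq. (17) of [10].

**Theorem 2.** *In the setting of Thm. 1,*

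$$
\varepsilon\le\left(\frac{R+\sqrt{\gamma D_1}}{\gamma}\right)^2-\Big(1-\frac{2r}{\gamma}\Big)\tilde\varepsilon .
$$

*Proof.* We must show that $\gamma\sqrt E\le R+\sqrt{\gamma D_1}$. If $N\le D_1/\gamma$, this follows from $E\le N$. Otherwise $D_1/\sqrt N\le\sqrt{\gamma D_1}$, and it follows from Eq. (6). $\square$

## 4 Optimality of the Range of Radii

An example in [10] shows that Eq. (2) can fail for $r=2\gamma$. In fact it can fail for every ratio $r/\gamma>1/2$, even on separable data. We take the standard worst case for the Perceptron, a sequence of orthonormal instances, and append two examples.

**Theorem 3.** *For every $\rho>1/2$ there are a sequence of examples with $R=1$, a unit vector $\mathbf u$, and a margin $0<\gamma\le1$ with $D_2=0$, such that the Ballseptron with radius $r=\rho\gamma$ makes more than $1/\gamma^2$ mistakes.*

*Proof.* Fix $\alpha$ with $\max\{0,1-\rho\}<\alpha<1/2$. Let $\mathbf e_1,\dots,\mathbf e_k,\mathbf f,\mathbf g$ be orthonormal, and set

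$$
\mathbf s=\sum_{i=1}^k\mathbf e_i,\qquad
\gamma=\Big(k+\alpha^2+\frac34\Big)^{-1/2},\qquad
\mathbf u=\gamma\Big(\mathbf s+\alpha\mathbf f+\frac{\sqrt3}{2}\mathbf g\Big).
$$

Then $\|\mathbf u\|=1$. Take $k$ large enough that $r=\rho\gamma<1$, and put

$$
c=\sqrt{1-r^2},\qquad
\mathbf p=\frac{r}{\sqrt k}\,\mathbf s+c\,\mathbf f,\qquad
\mathbf q=\frac{c}{2k}\,\mathbf s-\frac12\mathbf f+\frac{\sqrt3}{2}\mathbf g .
$$

The sequence consists of the unit vectors $\mathbf e_1,\dots,\mathbf e_k,\ \mathbf p,\ \mathbf q/\|\mathbf q\|$, all labeled $+1$.

We first check the margin. Clearly $\mathbf u\cdot\mathbf e_i=\gamma$. As $k\to\infty$ we have $r\sqrt k\to\rho$, $c\to1$ and $\|\mathbf q\|\to1$. Hence

$$
\frac{\mathbf u\cdot\mathbf p}{\gamma}=r\sqrt k+\alpha c\ \to\ \rho+\alpha>1,
\qquad
\frac{\mathbf u\cdot\mathbf q}{\gamma\|\mathbf q\|}=\frac{2c-2\alpha+3}{4\|\mathbf q\|}\ \to\ \frac{5-2\alpha}{4}>1 ,
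$$

so $D_2=0$ for all sufficiently large $k$.

Now run the algorithm. The first $k$ rounds are mistakes and produce the weight vector $\mathbf s$. Since $\mathbf s\cdot\mathbf p/\|\mathbf s\|=r$, the next round is a margin error and produces $\mathbf s+c\,\mathbf f$. This vector is orthogonal to $\mathbf q$, so the last round is a mistake. Thus $\varepsilon=k+1>k+\alpha^2+3/4=1/\gamma^2$. $\square$

The mistakes in this example are ties, and they are wrong predictions if $\operatorname{sign}(0)=-1$. Under the opposite convention, negate every instance and label. The weight vectors are unchanged, and the ties are again wrong predictions.

## 5 Discussion and future work

For $r\le\gamma/2$, a margin error counts the same as a mistake in the bound on the norm of the weight vector. Apart from the hinge loss, it also advances the weight vector by at least $\gamma/2$ in the direction of $\mathbf u$. The AM–GM inequality shows that this much progress preserves the Perceptron's bound, and Thm. 3 shows that no larger ratio $r/\gamma$ does so in general.

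The proofs in Sec. 3 use only inner products and orthogonal projection onto a line, so they apply unchanged in the feature space of a Mercer kernel. We have not treated the multiclass variant outlined in [10], for which no explicit bound is stated there. Another question is to determine the exact worst-case number of mistakes when $\gamma/2<r<\gamma$.
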